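# Globally Installing Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Installing a correlated behavior as a strict equilibrium ensures that each agent obeys the mediator, provided that the others do. In this work, we remove the proviso. Suppose that agents follow their recommendation without thinking with an arbitrarily small probability η. For almost every behavior of five or more players, or of four players with at least three actions each, we construct a fixed reward function under which all mean-based learners converge to obedience. The rewards depend only on the actions played. Convergence is in the last iterate, holds from every initial history, and takes polynomially many rounds in 1/η for multiplicative weights. In particular, obedience is the only equilibrium. The result extends to Markov games with arbitrary transitions, and it fails both for η = 0 and for general no-regret learners. Finally, we obtain equilibrium uniqueness with as few as three players, using rewards that do not depend on η.

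## 1 Introduction

Reward design aims to make the behavior of self-interested agents predictable. Many useful behaviors, such as taking turns or spreading traffic over routes, are correlated. They are carried out by a mediator who privately recommends an action to each agent. McMahan et al. [1] determined when rewards can make such a behavior a strict correlated equilibrium (sCE): different recommendations must give a player different beliefs about the others. Almost every behavior passes this test.

However, strictness says nothing about agents who do not already expect obedience. Since rewards depend only on actions, the agents can always ignore the mediator and play a Nash equilibrium of the underlying game. They can also misread the recommendations in a coordinated way, or cycle forever. For a pure target, the designer avoids these problems by making the target dominant. A correlated target allows no such solution, because every recommended action must sometimes be optimal.

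We ask whether a fixed reward function can lead independent learners to a correlated behavior from *any* starting point. Something must give the recommendations a meaning, so we assume that agents obey blindly with a small probability. The rewards cannot tell when this happens. Blind obedience alone is not enough: under the rewards of [1], ignoring the mediator almost always remains a strict equilibrium.

**Our Contributions.** We show that almost every correlated behavior can be installed globally, given five players, or four players with at least three actions each (Theorem 1). The guarantee covers every combination of mean-based algorithms and comes with a finite-time bound. It uses the blind obedience of at most two players, and each reward depends on at most four actions. We extend it to Markov games, where it gives global convergence of independent natural policy gradient (Theorem 2). We also show that blind obedience cannot be dropped and that "mean-based" cannot be replaced by "no-regret" (Proposition 1). Lastly, for three or more players with enough actions, we give one reward function that makes obedience the unique equilibrium at every small positive rate of blind obedience (Theorem 3).

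### 1.1 Related Work

Strict installation is characterized in [1], and [2] shows that a common reward suffices. Neither excludes other equilibria. Uniqueness is known for pure targets through dominance [3, 4], and for product targets of two-player zero-sum games [5]. Monderer and Tennenholtz [6] and Zhang et al. [7] enforce correlated equilibria, the latter against all no-regret learners. Their payments depend on the advice that was given, which a reward function on actions cannot see. Whitmeyer [8] studies the unwanted equilibria of a mediator when the rewards are given.

Reading recommendations as signals and actions as reports turns our problem into single-task peer prediction, where uninformative equilibria are unavoidable [9]. Jurca and Faltings [10] exclude pure lying equilibria for binary signals, and Kong et al. [11] make truth-telling the best-paid equilibrium. Using a little honesty to obtain uniqueness is a known idea. Matsushima [12] does so with designed message spaces and agents who know the state, and Milionis et al. [13] do so for a source monitored by observers. We cannot add messages, and the joint distribution is essentially arbitrary.

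The closest learning result that we know is by Feng et al. [14]. They show that no-regret does not imply truthful convergence, whereas algorithms driven by cumulative rewards converge in a binary-signal mechanism. That mechanism compares reports from different rounds, so it is not a fixed game. Mean-based learners were introduced by Braverman et al. [15]. Our construction also uses the scores of Crémer and McLean [16] and the averaging of cross-ratios that underlies Birkhoff's contraction theorem [17].

## 2 Global Installation

**Mediated Games.** Player $i\in[n]$ has an action set $\mathcal A_i$ of size $m_i\ge2$. We write $\mathcal A=\prod_i\mathcal A_i$ and $m=\max_i m_i$. The target is a *behavior* $\sigma\in\Delta(\mathcal A)$ with full support. The mediator draws a profile from $\sigma$ and shows coordinate $t_i$, the *type*, to player $i$. The designer chooses utilities $u_i:\mathcal A\to\mathbb R$.

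A *rule* $f_i(k\mid t)$ gives the probability that type $t$ plays action $k$. *Obedience* is the rule that plays the recommendation. We write $U_i(t,k;f)$ for the expected utility of action $k$ to type $t$ when the others use the rules $f$. Thus, $\sigma$ is an sCE if $U_i(t,t;f)>U_i(t,k;f)$ for all $i$ and $k\neq t$ when $f$ is obedient.

**Blind Obedience.** Player $i$ obeys blindly with probability $\eta_i\in[0,1)$, independently of everything else. Otherwise, it uses a *chosen rule* $\hat f_i$, so that
$$f_i(k\mid t)=\eta_i\mathbf 1[k=t]+(1-\eta_i)\hat f_i(k\mid t).$$
An action is *$\epsilon$-best* for a type if its expected utility is within $\epsilon$ of the maximum. A profile is an *$\epsilon$-equilibrium* if the chosen rules use only $\epsilon$-best actions. An *equilibrium* is a $0$-equilibrium.

**Learners.** A *play* is a sequence of profiles $f^1,f^2,\dots$. At time $N$, the *score* of action $k$ for type $t$ of player $i$ is $\sum_{\tau\le N}U_i(t,k;f^\tau)$.

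**Definition 1 (Mean-Based Play).** Let $\gamma\ge1/T$. A play of length $T$ is *$\gamma$-mean-based* if, whenever $\gamma T\le N<T$, each $\hat f_i^{N+1}(\cdot\mid t)$ puts total probability at most $\gamma$ on actions whose score at time $N$ trails the best by more than $\gamma T$. An infinite play is *mean-based* if, for each $\gamma>0$, all sufficiently long prefixes are $\gamma$-mean-based.

The first $\gamma T$ rounds are unrestricted, and near ties may be resolved adversarially. Repeating a $\gamma$-equilibrium gives a $\gamma$-mean-based play.

**Definition 2 (Global Installability).** A behavior $\sigma$ is *globally installable* if for every sufficiently small $\eta>0$ there is a utility function such that $\sigma$ is an sCE and, when all $\eta_i=\eta$, every mean-based play converges to obedience.

**The Limits of Strictness.** The witness of [1] is $u_i(a)=\sigma(a)/\|\sigma(a_i,\cdot)\|_2$. This game has the ordinal potential $\sigma(a)/\prod_i\|\sigma(a_i,\cdot)\|_2$, whose maximizer is a pure Nash equilibrium. For almost every $\sigma$ there are no ties, so this equilibrium is strict and survives a little blind obedience. Different rewards are therefore needed. The next result, proved in Appendix A, shows what no rewards can do.

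**Proposition 1 (Limits).** *Let $\sigma$ have total variation distance $d>0$ from the set of product distributions, and let $u$ be any utility function for which $\sigma$ is an sCE.*

1. *If all $\eta_i=0$, some mean-based play has an action distribution that stays at distance at least $d$ from $\sigma$.*
2. *If all $\eta_i$ are below a positive constant depending only on $\sigma$, some play gives every type no regret, yet its average action distribution converges to a point at distance at least $d/2$ from $\sigma$.*
3. *If $n=2$ and $m=2$, then $\sigma$ is not globally installable.*

## 3 Feasibility

In this section, we construct the rewards and prove convergence. One or two players, the *anchors*, own two special actions $L$ and $R$. Everyone else is a *follower* and is paid to estimate the odds of $R$ against $L$. The anchors earn a score only when followers 1 and 2 play one particular pair of actions, the *gate*. We arrange that best-responding followers can reach the gate only when they are essentially obedient. Blind obedience opens the gate, and a small feedback term keeps it open while the anchors learn.

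### 3.1 Regular Behaviors

Order the players so that $m_1\ge\dots\ge m_n$. If $m_n\ge3$, there is a single anchor $\alpha=\beta=n$. Otherwise, the anchors are $\alpha=n-1$ and $\beta=n$. Throughout Section 3, we assume that
$$n\ge5,\qquad\text{or}\qquad n=4\text{ and }m_n\ge3,$$
so players 1, 2 and 3 are followers.

Let $\sigma_{ii'}$ be the marginal of $\sigma$ on players $i$ and $i'$. Define
$$\Lambda(j,k,p,q)=\frac{\sigma_{\beta1}(k,p)}{\sigma_{\alpha1}(j,p)}\cdot\frac{\sigma_{\alpha2}(j,q)}{\sigma_{\beta2}(k,q)}$$
on $\mathcal A_\alpha\times\mathcal A_\beta\times\mathcal A_1\times\mathcal A_2$. It measures how much types $p$ and $q$ disagree about the odds of $k$ against $j$.

**Definition 3 (Regularity).** A behavior $\sigma$ is *regular* if the following hold.

- **(R1)** $\Lambda$ has a unique maximizer, denoted $(L,R,\top,\bot)$.
- **(R2)** For each follower $i$, the numbers $\rho_i(t)=\sigma_{\beta i}(R,t)/\sigma_{\alpha i}(L,t)$, $t\in\mathcal A_i$, are distinct.
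- **(R3)** For each anchor $i$, the vectors $\Pr(t_1=\top,t_2=\bot,t_3=\cdot\mid t_i=j)$, $j\in\mathcal A_i$, are linearly independent.

If $\alpha=\beta$, then $\Lambda(j,j,p,q)=1$ for all $j,p,q$, so (R1) forces $L\ne R$. "Type $L$" always refers to player $\alpha$. Likewise, types $R$, $\top$ and $\bot$ refer to players $\beta$, 1 and 2.

**Lemma 1.** *Almost every behavior is regular.*

*Proof.* The pair marginals are pairwise nonproportional linear forms in $\sigma$. By unique factorization, different tuples give different rational functions $\Lambda(j,k,p,q)$, apart from the constant ones with $\alpha=\beta$ and $j=k$. The nonconstant ones therefore take distinct values almost everywhere. If $\alpha=\beta$, swapping $j$ and $k$ inverts $\Lambda$, so the largest value exceeds 1. This gives (R1). The same argument, applied to every possible pair $(L,R)$, gives (R2).

For (R3), fix any possible $(\top,\bot)$. Before its rows are normalized, the matrix has entries that are sums over disjoint sets of coordinates of $\sigma$. Since $m_i\le m_3$, it has an $m_i\times m_i$ minor that is a nonzero polynomial. All polynomials used here are homogeneous, so their zero sets are null in the simplex. ∎

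### 3.2 Followers

This subsection uses only (R1) and (R2). Label each follower's actions $1,\dots,m_i$ so that $\rho_i$ increases. By (R1), $\top=m_1$ and $\bot=1$.

Let $\mu$ be the smallest entry of any anchor–follower pair marginal, so $\mu\le\rho_i\le1/\mu$. Choose $g\in(0,1)$ such that $\rho_i(k)\le(1-g)\rho_i(k+1)$ for all $i,k$, and every nonmaximal value of $\Lambda$ is at most $(1-g)\max\Lambda$. Set $\delta=g^2\mu^2/200$.

For $k<m_i$, let $\theta_i(k)$ be the midpoint of $\rho_i(k)$ and $\rho_i(k+1)$, with two exceptions:
$$\theta_1(\top-1)=(1-\delta)\rho_1(\top),\qquad\theta_2(\bot)=(1+\delta)\rho_2(\bot).$$
In all cases, $\rho_i(k)<\theta_i(k)<\rho_i(k+1)$. Follower $i$ receives
$$u_i(a)=\sum_{k<a_i}\big(\mathbf 1[a_\beta=R]-\theta_i(k)\mathbf 1[a_\alpha=L]\big).\tag{1}$$

Write $x(j)=f_\alpha(L\mid j)$ and $y(k)=f_\beta(R\mid k)$, and suppose that $x(L),y(R)\ge\eta>0$. Type $t$ of follower $i$ faces the odds
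$$o_i(t)=\frac{\sum_k y(k)\sigma_{\beta i}(k,t)}{\sum_j x(j)\sigma_{\alpha i}(j,t)}.$$
Its advantage from action $k+1$ over action $k$ is
$$\Pr(a_\alpha=L\mid t_i=t)\,\big(o_i(t)-\theta_i(k)\big),$$
where the first factor is at least $\eta\mu$. Put $\epsilon=\eta\mu^2\delta/2$. Then every $\epsilon$-best action $k$ satisfies
$$\theta_i(k-1)-\mu\delta/2\le o_i(t)\le\theta_i(k)+\mu\delta/2,\tag{2}$$
where $\theta_i(0)=-\infty$ and $\theta_i(m_i)=\infty$.

We call the followers *almost obedient* if they obey, except that type $\top$ may play $\top-1$ and type $\bot$ may play $\bot+1$.

**Lemma 2 (Gate).**

1. *If $|o_i(t)/\rho_i(t)-1|\le g/10$ for all followers and types, then all $\epsilon$-best actions of the followers are almost obedient.*
2. *This hypothesis holds whenever $\top$ is $\epsilon$-best for some type of player 1 and $\bot$ is $\epsilon$-best for some type of player 2.*

*Proof.* Every threshold of player $i$ is at distance at least $g\rho_i(t)/2$ from $\rho_i(t)$. The only exceptions are $\theta_1(\top-1)$ for type $\top$ and $\theta_2(\bot)$ for type $\bot$. So $o_i(t)$ lies on the same side of every other threshold as $\rho_i(t)$, at distance at least $0.4g\mu>\mu\delta/2$. Part 1 follows from (2).

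For part 2, call the two types $p$ and $q$. By (2),
$$o_1(p)\ge(1-2\delta)\rho_1(\top),\qquad o_2(q)\le(1+2\delta)\rho_2(\bot).\tag{3}$$
Define probability vectors $w(j)\propto x(j)\sigma_{\alpha1}(j,p)$ and $w'(k)\propto y(k)\sigma_{\beta2}(k,q)$. Then
$$(1-4\delta)\max\Lambda\le\frac{o_1(p)}{o_2(q)}=\sum_{j,k}w(j)w'(k)\Lambda(j,k,p,q).$$
The weight on nonmaximal terms is therefore at most $4\delta/g=g\mu^2/50$. Hence $(p,q)=(\top,\bot)$ and $w(L),w'(R)\ge1-g\mu^2/50$. It follows that
$$\sum_{j\ne L}x(j)\le\frac{g\mu}{49}x(L),\qquad\sum_{k\ne R}y(k)\le\frac{g\mu}{49}y(R).$$
So every ratio $o_i(t)/\rho_i(t)$ is within a factor $1+g/49$ of $y(R)/x(L)$. By (3), one of these ratios is at least $1-2\delta$ and one is at most $1+2\delta$. All of them therefore lie between $(1-2\delta)(1+g/49)^{-2}$ and $(1+2\delta)(1+g/49)^2$. Both bounds are within $g/10$ of 1. ∎

### 3.3 Anchors

By (R3), for each anchor $i$ and action $k$ there is a function $S_{ik}:\mathcal A_3\to\mathbb R$ such that
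$$\mathbb E\big[\mathbf 1[t_1=\top,t_2=\bot]\,S_{ik}(t_3)\mid t_i=j\big]=\mathbf 1[j=k].$$
Let $M\ge1$ bound all $|S_{ik}|$. Given $\eta\in(0,1)$, set
$$\bar\eta=\frac1{16M},\qquad\iota=\frac{\delta\eta}4,\qquad\kappa=\delta\eta\iota.$$
Anchor $i$ receives
$$u_i(a)=\mathbf 1[a_1=\top,a_2=\bot]\,S_{ia_i}(a_3)-\text{fee}.\tag{4}$$
A fee is charged only when $\alpha$ plays $L$ or $\beta$ plays $R$. The two fees are, respectively,
$$1-\iota+\kappa\Big(1-\frac{\mathbf 1[a_1=\top]}{\Pr(t_1=\top\mid t_\alpha=L)}\Big),\qquad1-\iota+\kappa\Big(1-\frac{\mathbf 1[a_2=\bot]}{\Pr(t_2=\bot\mid t_\beta=R)}\Big).$$
Both are always at least $3/4$. Fix one fee-free action for each anchor. The *gain* of $L$ or $R$ to a type is its expected utility minus that of this action. We need the gains in two situations.

**Closed gate.** Suppose that the gate has conditional probability at most $2\bar\eta$ given each anchor type. Then all gains are at most $4M\bar\eta-3/4=-1/2$.

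**Almost obedient followers.** Let $c_1=f_1(\top\mid\top)$ and $c_2=f_2(\bot\mid\bot)$. Anchor type $j$ earns $c_1c_2\mathbf 1[j=k]$ from action $k$, less the fee. The gains of $L$ to type $L$ and of $R$ to type $R$ are
$$\iota-(1-c_1c_2)-\kappa(1-c_1)\qquad\text{and}\qquad\iota-(1-c_1c_2)-\kappa(1-c_2).\tag{5}$$
All other gains are at most $-3/4$.

Under obedience, $c_1=c_2=1$ and $o_i=\rho_i$. Hence $\sigma$ is an sCE of the game defined by (1) and (4).

### 3.4 Convergence

The gate stays open as long as $L$ and $R$ are played only by the right types and at nearly equal rates. The danger is that one type learns faster than the other. If $L$ runs ahead, player 1 stops playing $\top$, and by (5) this hurts $L$ slightly more than $R$. The proof shows that this correction never overshoots to the opposite side.

**Theorem 1 (Global Installation).** *Let $\sigma$ be regular. There is a constant $K$, polynomial in $m$, $1/\mu$, $1/g$ and $M$, such that the following holds for every $\eta\in(0,1)$. Suppose that $\eta_\alpha=\eta_\beta\ge\eta$ and that $\eta_i\le\bar\eta$ for all followers. Consider any $\gamma$-mean-based play of length $T$ under (1) and (4). At every time $N$ with*
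$$K\eta^{-6}\gamma T\le N<T,$$
*each type's recommended action leads all its other actions in score by more than $\gamma T$. Hence each type obeys in round $N+1$ with probability at least $1-\gamma$.*

*In particular, almost every behavior is globally installable.*

*Proof.* The notation $O(\cdot)$ hides factors polynomial in $m,1/\mu,1/g,M$. The claim is vacuous unless $\gamma\le\eta^6/K$, so we may assume that $\gamma\le\min(\bar\eta,\delta\eta/2)$. Put $e=\gamma T/\eta^2$.

Let $x_\tau=f^\tau_\alpha(L\mid L)$ and $y_\tau=f^\tau_\beta(R\mid R)$. Their partial sums satisfy $X_N,Y_N\ge\eta N$. Let $G^L_N$ be the cumulative gain of $L$ to type $L$, and define $G^R_N$ likewise. Set
$$\Phi_N=Y_N-(1-\delta)X_N,\qquad\Psi_N=(1+\delta)X_N-Y_N.$$
Then $\Phi_N+\Psi_N\ge2\delta\eta N$, and each quantity falls by at most 1 per round. Moreover,
$$\begin{aligned}x_{N+1}\le y_{N+1}+\gamma&\implies\Phi_{N+1}\ge\Phi_N+\delta\eta/2,\\y_{N+1}\le x_{N+1}+\gamma&\implies\Psi_{N+1}\ge\Psi_N+\delta\eta/2.\end{aligned}\tag{6}$$
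Each argument below has a mirror image that exchanges $(L,\Phi,\top)$ with $(R,\Psi,\bot)$.

*Step 1: only the right types play $L$ and $R$.* A follower's scores at time $N$ are $N$ times its utilities against the anchors' average rules. Let $N\ge\gamma T/\epsilon$, a bound that is $O(\eta e)$. In round $N+1$, each follower type chooses $\epsilon$-best actions against this average, except with probability $\gamma$.

If $\top$ is $\epsilon$-best for no type of player 1, or $\bot$ for no type of player 2, then the gate is closed. Otherwise, Lemma 2 shows that each follower is almost obedient except with probability $\gamma$. Only three followers enter (4). So in either case, the gain of $L$ is at most $\iota+O(\gamma)$ to type $L$ and at most $-1/2$ to every other type.

Gains in earlier rounds are $O(1)$. Thus, for all $N$,
$$G^L_N,\ G^R_N\le\iota N+O(\eta e).\tag{7}$$
For the other types of $\alpha$, the cumulative gain of $L$ is below $-\gamma T$ from time $O(\eta e)$ on. Their probabilities of playing $L$ therefore sum to $O(\eta e)$ over the whole play. The same holds for $R$.

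Consequently, for type $t$ of follower $i$, the score of $k+1$ minus the score of $k$ is
$$\Pr(t_\alpha=L\mid t_i=t)\big(\rho_i(t)Y_N-\theta_i(k)X_N\big)+O(\eta e).$$
Since $\rho_i$ and $\theta_i$ increase, there is an $E_0=O(\eta e)$ with the following properties and their mirror images.

- If $\Phi_N>E_0$, then action $\top$ leads by more than $\gamma T$ for type $\top$.
- If $\Phi_N<-E_0$, then action $\top$ trails by more than $\gamma T$ for every type of player 1. The gate is then closed in round $N+1$.

We take $E_0\ge2\gamma T$, so that each of these conditions forces $N\ge\gamma T$.

*Step 2: the followers become almost obedient.* Suppose that $\Phi_N<-E_0$, and let $N_1$ be the last earlier time with $\Phi_{N_1}\ge-E_0$. From time $N_1+1$ to time $N$, the gate is closed and $G^L$ falls by at least $1/2$ per round. By (7), it is below $-\gamma T$ after at most $2\iota N+O(\eta e)$ of these rounds.

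From then on, type $L$ chooses $L$ with probability at most $\gamma$. Since $\eta_\alpha=\eta_\beta$, (6) shows that $\Phi$ no longer falls. Hence, for all $N$,
$$\Phi_N,\ \Psi_N\ge-\delta\eta N/2-O(\eta e).\tag{8}$$
This gives $|Y_N/X_N-1|\le3\delta/2+O(e/N)$. By Step 1, the odds against the average rules satisfy
$$o_i(t)/\rho_i(t)=(Y_N/X_N)\big(1+O(e/N)\big).$$
So Lemma 2(1) applies at all times from $O(e)$ on.

Let $C^1_N=\sum_{\tau\le N}(1-f_1^\tau(\top\mid\top))$ and $C^2_N=\sum_{\tau\le N}(1-f_2^\tau(\bot\mid\bot))$. From time $O(e)$ on, we have $\Phi_N+\Psi_N>2E_0$, so at least one of $c_1,c_2$ is at least $1-\gamma$ in each round. Summing (5) gives
$$\begin{aligned}G^L_N&=\iota N-(1+\kappa)C^1_N-C^2_N+O(e),\\G^R_N&=\iota N-C^1_N-(1+\kappa)C^2_N+O(e).\end{aligned}\tag{9}$$

For type $L$, every action other than $L$ has score at most $O(e)$, and every fee-free action has score at least $-O(e)$. We can therefore fix $E=O(e)$, with $E\ge E_0$, such that $L$ leads by more than $\gamma T$ if $G^L_N>E$ and trails by more than $\gamma T$ if $G^L_N<-E$. The same holds for $R$. Again, we take $E$ large enough that these conditions force $N\ge\gamma T$.

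Call a time $N$ *$L$-led* if $G^L_N\ge-E$ and $G^R_N\le E$. At any other time, $x_{N+1}\le y_{N+1}+\gamma$, so $\Phi$ rises by at least $\delta\eta/2$.

*Step 3: the imbalance cannot change sides.* We claim that, for some $N^*=O(e/\eta^2)$, one of $\Phi$ and $\Psi$ exceeds $E$ at all times $N\ge N^*$.

Take $N^*$ large enough that $\Phi_N+\Psi_N>2E$ at these times. If the claim fails, then up to the mirror image there are times $N^*\le N_1<N_2$ such that $\Psi_{N_1}\le E$, $\Phi_{N_2}\le E$, and both quantities exceed $E$ strictly in between. On $[N_1,N_2]$, each of $C^1$ and $C^2$ grows by at most $1+\gamma T$. By (9), on this interval
$$G^L_N=\iota N-b+O(e),\qquad G^R_N=\iota N-b'+O(e),$$
for constants with $|b-b'|=\kappa|C^1_{N_1}-C^2_{N_1}|\le\kappa N_1$. The number of $L$-led times in the interval is therefore at most
$$\frac{\kappa N_1+O(e)}{\iota}=\delta\eta N_1+O(e/\eta).$$
Only these times can lower $\Phi$, and $\Phi_{N_1}\ge2\delta\eta N_1-E$. Thus $\Phi_{N_2}\ge\delta\eta N_1-O(e/\eta)$. This exceeds $E$ for a suitable $N^*=O(e/\eta^2)$, a contradiction.

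*Step 4: the imbalance disappears.* By symmetry, assume that $\Psi_N>E$ for all $N\ge N^*$. Then $C^2_N=O(e/\eta^2)$ throughout the play. At an $L$-led time, (9) gives
$$-2E\le G^L_N-G^R_N=\kappa(C^2_N-C^1_N)+O(e),$$
so $C^1_N=O(e/\eta^2)$. The inequality $G^R_N\le E$ then gives $N=O(e/\eta^3)$.

Hence no time from some $N'=O(e/\eta^3)$ on is $L$-led. By (6) and (8), $\Phi_N>E$ from time $2N'+O(e/\eta)$ on. So $C^1_N=O(e/\eta^3)$ throughout the play. By (9), both $G^L_N$ and $G^R_N$ exceed $E$ from time $O(e/\eta^4)=O(\gamma T/\eta^6)$ on.

This proves the claim for types $L$, $R$, $\top$ and $\bot$. For the other follower types, it follows from Lemma 2(1) and $\epsilon N\ge\gamma T$. For each remaining anchor type, obedience has score $N-O(e/\eta^3)$ and every other action has score at most $O(e)$.

Finally, apply the claim with $N=T-1$ to long prefixes of a mean-based play, and let $\gamma\to0$. The play converges to obedience. Lemma 1 completes the proof. ∎

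**Algorithmic Interpretation.** Given the marginals that appear above, the construction maximizes over at most $m^4$ tuples, sorts one list per follower, and solves at most two linear systems. This takes polynomially many arithmetic operations in $n$ and $m$. Since regular behaviors are dense, every target is arbitrarily close to one that can be installed in this way.

The learners do not need to know $\sigma$. Suppose that each type records what each action would have earned against the opponents' realized actions, summed over the rounds in which that type occurred. *Fictitious play* chooses an action with the largest record. *Multiplicative weights* chooses with probability proportional to $\exp(\text{record}/\sqrt N)$.

**Corollary 1.** *In the setting of Theorem 1, the following hold.*

1. *Obedience is the only $\gamma$-equilibrium for $\gamma\le\eta^6/(2K)$.*
2. *Let each player use fictitious play or multiplicative weights, and let $\xi\in(0,1)$ and $T\ge2$. There is a $\gamma=O(\log(nT/\xi)/\sqrt T)$ such that, if $\gamma\le\eta^6/(2K)$, then with probability at least $1-\xi$ we have $f_i^T(t\mid t)\ge1-\gamma$ for all $i,t$. Moreover, play converges to obedience almost surely.*

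*Proof.* For part 1, it suffices to take $\gamma=\eta^6/(2K)$. Repeat the $\gamma$-equilibrium for many rounds. Its chosen actions never trail by more than $\gamma T$, so by Theorem 1 they are the recommended ones.

For part 2, a record minus $\Pr(t_i=t)$ times the corresponding score is a martingale with $O(1)$ increments. By Azuma's maximal inequality, with probability $1-\xi$ all these differences are $O(\sqrt{T\log(nT/\xi)})$ up to time $T$. For a suitable $\gamma$ of the stated order, an action that trails by $\gamma T$ in score then trails by at least $\mu\gamma T/2$ in record. It is chosen with probability at most $\exp(-\mu\gamma\sqrt T/2)\le\gamma/m$. So the play is $\gamma$-mean-based and Theorem 1 applies. Taking $\xi=T^{-2}$ and using the Borel–Cantelli lemma gives the last claim. ∎

### 3.5 Markov Games

We now consider a Markov game with finitely many states, horizon $H$, and arbitrary transitions. At stage $(h,s)$, the mediator draws recommendations from the target policy $\pi_h(s)$. Players have one rule per stage and obey blindly with probability $\eta$, independently at each stage.

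Let $Q^f_{i,h,s}(t,k)$ be the expected reward-to-go of action $k$ to type $t$ under the profile $f$. A sequence of profiles is *mean-based* if Definition 1 holds at every stage with $Q$ in place of $U$. One example is independent natural policy gradient with exact values [18],
$$\hat f^{N+1}_{i,h,s}(k\mid t)\propto\hat f^N_{i,h,s}(k\mid t)\exp\big(\zeta_iQ^{f^N}_{i,h,s}(t,k)\big),$$
with any step sizes $\zeta_i>0$ and any interior initialization.

**Theorem 2 (Markov Games).** *Suppose that every $\pi_h(s)$ is regular, as holds for almost every Markov policy. For every reward bound $B>0$ and all sufficiently small $\eta>0$, there are rewards in $[-B,B]$ under which every mean-based sequence converges to obedience at every stage. Obedience is the unique Markov-perfect equilibrium, and it is strict at every stage. The rewards do not depend on the transitions.*

*Proof.* Let $u^{h,s}$ be the utility function of Theorem 1 for $\pi_h(s)$. Define
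$$r_{i,h}(s,a)=\lambda\big(u_i^{h,s}(a)-\mathbb E_{\pi_h(s)}u_i^{h,s}\big),$$
with $\lambda>0$ small enough to meet the bound. Every value under obedience is zero, which gives strictness.

We use backward induction on $h$. If the rules at all later times converge to obedience, then all continuation values tend to zero. At stage $(h,s)$, score differences computed from $Q$ and from $\lambda U$ then differ by $o(T)$, uniformly up to time $T$. So the sequence at this stage is mean-based for $u^{h,s}$, and it converges by Theorem 1. Repeating a Markov-perfect equilibrium gives a mean-based sequence, which proves uniqueness. ∎

## 4 Uniform Installation

So far, the designer has needed a lower bound on $\eta$, and the strictness gap $\iota$ has been proportional to it. For agents who play an equilibrium, we can avoid both costs. We can also dispense with the third follower, by letting players 1 and 2 supply the scores for each other's half of the gate.

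**Theorem 3 (Uniform Installation).** *Let $n\ge3$, $m_2\ge4$ and $m_n\ge3$. For almost every $\sigma$, there are a utility function $u$ and a constant $c>0$ with the following properties. The behavior $\sigma$ is an sCE. Whenever $\eta_n>0$ and $\eta_i\le c$ for all $i<n$, obedience is the only $c\eta_n$-equilibrium.*

*Proof.* Player $n$ is the single anchor. Conditions (R1) and (R2) hold almost everywhere, as in Lemma 1. Give the followers the utilities (1).

Fix $z\in\mathcal A_n\setminus\{L,R\}$ and let $J=\{L,R,z\}$. Write $j\sim k$ if $j=k$ or $j,k\in J$. Let $[a_1]$ be the class of $a_1$ after merging $\top$ with $\top-1$. Let $[a_2]$ be the class of $a_2$ after merging $\bot$ with $\bot+1$.

Since $m_1-1\ge m_2-1\ge3$, the minor argument of Lemma 1 gives, for almost every $\sigma$, functions $F_L$ and $F_R$ such that for all $j\in J$,
$$\mathbb E\big[\mathbf 1[t_1=\top]F_L([t_2])\mid t_n=j\big]=\mathbf 1[j=L],$$
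$$\mathbb E\big[\mathbf 1[t_2=\bot]F_R([t_1])\mid t_n=j\big]=\mathbf 1[j=R].$$
Let $M'$ bound $|F_L|$ and $|F_R|$. Since $(m_1-1)(m_2-1)\ge m_n$, the same argument gives functions $W_k$, with $W_L=W_R=W_z$, such that for all $j\in\mathcal A_n$,
$$\mathbb E\big[W_k([t_1],[t_2])\mid t_n=j\big]=(M'+1)\mathbf 1[j\sim k].$$
Define
$$u_n(a)=W_{a_n}([a_1],[a_2])+\begin{cases}\mathbf 1[a_1=\top]F_L([a_2])-\tfrac12&\text{if }a_n=L,\\\mathbf 1[a_2=\bot]F_R([a_1])-\tfrac12&\text{if }a_n=R,\\0&\text{otherwise.}\end{cases}$$
Let $c=\min\{1/(4M'),\mu^2\delta/2\}$ and $\eta=\eta_n$. A $c\eta$-equilibrium is an $\epsilon$-equilibrium for $\epsilon=\eta\mu^2\delta/2<1/4$. Consider any such profile.

Suppose that $\top$ is $\epsilon$-best for no type of player 1. Then it is played only blindly, so $L$ trails $z$ by at least $1/4$ for every anchor type. Hence $L$ is also played only blindly. As $y(R)\ge\eta$, we get $o_1(\top)\ge\rho_1(\top)$. This makes $\top$ best for type $\top$, a contradiction. Symmetrically, $\bot$ is $\epsilon$-best for some type of player 2. By Lemma 2, the followers are almost obedient.

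Thus $[a_1]=[t_1]$ and $[a_2]=[t_2]$ always. Anchor types outside $J$ prefer obedience by at least 1. For $j\in J$, actions outside $J$ trail $z$ by at least 1, and the advantages of $L$ and $R$ over $z$ are
$$c_1\mathbf 1[j=L]-\tfrac12\qquad\text{and}\qquad c_2\mathbf 1[j=R]-\tfrac12.$$
So only type $L$ plays $L$ and only type $R$ plays $R$. Hence $o_i=r\rho_i$ with $r=y(R)/x(L)$.

By (2), $c_1<1$ implies $r<1$, and $c_2<1$ implies $r>1$. If $c_1<1$, then $c_2=1$, so type $R$ obeys and $r\ge1$, a contradiction. The case $c_2<1$ is symmetric. Therefore $c_1=c_2=1$ and everyone obeys. The same utility calculations show that obedience is strict. ∎

This result has a consequence for agents with no blind obedience at all. Kohlberg and Mertens [19] perturb a game by forcing each player to use some completely mixed strategy with a small probability. A *stable set* is a minimal closed set of equilibria such that every sufficiently small perturbation has an equilibrium near it.

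**Corollary 2.** *Under the rewards of Theorem 3 with all $\eta_i=0$, the only stable set of the mediated game consists of obedience alone.*

*Proof.* Obedience is strict, so it forms a stable set. Fix an arbitrarily small perturbation probability, and let the completely mixed strategies tend to obedience. Limits of the perturbed equilibria are equilibria with blind obedience, so they are obedient by Theorem 3. Hence every stable set contains obedience, and minimality gives the claim. ∎

## 5 Conclusion

We showed that almost every correlated behavior can be made the global limit of independent learning, in normal-form and Markov games. The rewards are fixed and never observe the recommendations. An arbitrarily small amount of blind obedience suffices, and some is necessary. Two questions remain open. Theorem 3 gives uniqueness for three players, but we do not know whether global convergence is also possible there for almost every behavior. We also lack an exact description of the exceptional behaviors, and of the installable ones for two players.

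## A Proof of Proposition 1

Let $\nu$ be a Nash equilibrium of $(\mathcal A,u)$.

**Part 1.** Let every type of player $i$ use $\nu_i$ in every round. This play is mean-based, and its action distribution is a product.

**Part 2.** The distribution $\sigma'=(\sigma+\nu)/2$ is a correlated equilibrium at distance at least $d/2$ from $\sigma$. We construct a play whose actions follow $\sigma'$ on average and are independent of the recommendations.

Let $\Omega$ be the finite set of profiles of deterministic rules, and put $\lambda=|\mathcal A|\min_a\sigma(a)/2$. Write $\sigma'=\lambda\,\mathrm{Unif}(\mathcal A)+(1-\lambda)\sigma''$ for a distribution $\sigma''$. Let $\Pi_0\in\Delta(\Omega)$ be uniform with probability $\lambda$, and otherwise consist of constant rules drawn from $\sigma''$. Under $\Pi_0$, the actions have law $\sigma'$ whatever the recommendations are. Every entry of $\Pi_0$ is at least $\lambda/|\Omega|$.

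Let $D$ be the linear map on $\mathbb R^\Omega$ that independently replaces each player's rule by obedience with probability $\eta_i$. It preserves total mass and tends to the identity as all $\eta_i\to0$. Hence $\Pi=D^{-1}\Pi_0$ is a probability vector once all $\eta_i$ are below a constant depending only on $\sigma$. Take any sequence of chosen profiles whose frequencies converge to $\Pi$.

For every type of player $i$, the average utility earned tends to $\mathbb E_{\sigma'}u_i(a)$. The average utility of a fixed action $k$ tends to $\mathbb E_{\sigma'}u_i(k,a_{-i})$, which is no larger. So no type has regret in the limit. For a given type, blind obedience is itself a fixed action, so the chosen rules have no regret either.

**Part 3.** Relabel the actions so that the recommendations are positively correlated. A player's advantage from action 2 over action 1 is affine in the probability $p$ that the opponent plays 2. By strictness, it is negative at the belief of type 1 and positive at the larger belief of type 2. So it is negative for all $p\le\min_a\sigma(a)$. Whenever $\eta\le\min_a\sigma(a)$, it is therefore an equilibrium for every type to choose action 1. Repeating this equilibrium gives a mean-based play that does not converge to obedience. ∎
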